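# Sharp Support Recovery Thresholds for the Iterates of Decentralized 1-Bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

*Abstract:* Decentralized 1-bit compressive sensing can be solved by a generalized alternating direction method of multipliers, whose limit selects variables with the full power of the pooled sample. The nodes, however, only ever hold iterates. We ask whether the iterates attain the support of their limit, and show that they often never do. With $m$ nodes and $n$ measurements per node, the limit has effective sample size $mn$ for support recovery. For orthogonal sensing matrices on any connected network, the iterates have effective sample size exactly $k^*n$, where the integer $k^*$ is determined by the Dirichlet eigenvalues of the network. For Gaussian sensing vectors on a well-connected network, it drops to that of a single node. Beyond these thresholds, polynomially many false positives are present in every round, and we determine the exponent.

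*Key words and phrases:* Decentralized estimation, Dirichlet eigenvalue, finite identification, phase transition, support recovery.

## 1. Introduction

One-bit compressive sensing (CS) recovers a sparse signal from the signs of linear measurements (Boufounos and Baraniuk, 2008). In a network of $m$ nodes, node $j$ holds $n$ measurements from the model
$$Y_j=\xi_j\,\mathrm{sign}(x_j^{\rm T}\beta^\dagger+\varepsilon_j),\tag{1.1}$$
where $\beta^\dagger\in\mathbb R^p$, $\varepsilon_j\sim\mathcal N(0,\sigma_j^2)$, and the independent flip $\xi_j\in\{\pm1\}$ equals one with probability $q_j$. Penalized least squares estimates the direction of $\beta^\dagger$ (Huang et al., 2018).

Chen, Zhu and Zhu (to appear), hereafter CZZ, compute this estimate by a generalized alternating direction method of multipliers (ADMM). They prove that the algorithm converges linearly. They also prove that its *limit* has the correct support when the penalty level $\lambda$ is of order $(\log N/N)^{1/2}$, with $N=mn$.

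What a node stores, transmits and reports is an iterate. Each iterate is soft-thresholded, so one expects the correct support to appear after enough rounds. We ask whether it does. Three difficulties arise.

1. *Local Noise:* The threshold is calibrated to $N$ measurements, but each node applies it to a gradient computed from $n$. The multipliers must absorb the excess.
2. *Nonunique Multipliers:* The excess can be shared in many ways. The algorithm may leave a node exactly at its threshold, even when the pooled problem has a wide margin.
3. *Infinite Horizon:* Sample correlations of order $n^{-1/2}$ are negligible for estimation, but they can decide whether a coordinate ever becomes zero.

Earlier work falls into two groups. 1) *Finite Identification:* Proximal methods find the active set in finite time when the limit is strictly complementary (Hare and Lewis, 2004; Liang et al., 2018). Degenerate problems give simple counterexamples (Bareilles and Iutzeler, 2020). Without strict complementarity, Díaz et al. (2026) identify the nondegenerate indices, and Liu et al. (2027) identify all indices for a primal-dual method on linear programs. These results do not decide our question, because the problem is quadratic and the degeneracy is created by the algorithm. Bolouri (2026) finds false positives in federated averaging, whose limit is itself not the pooled estimate. 2) *Dry Friction:* An oscillator with dry friction may either stop in finite time or creep to rest exponentially (Baji et al., 2007; Cabot, 2008). We borrow this dichotomy and determine which side occurs for random data on a network.

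Our contributions are as follows.

- *A Network Invariant:* An explicit integer $k^*\le m$ gives the least noise energy that can keep a null coordinate active forever.
- *Orthogonal Designs:* On every connected network, the iterates recover the support at the penalty levels suited to $k^*n$ measurements, and at no smaller ones. On a ring, $k^*$ stays bounded as $m$ grows.
- *Gaussian Designs:* On well-connected networks, the threshold is that of $n$ measurements. With the penalty level of CZZ and enough nodes, the limit has $F_1$-score one, while the $F_1$-score of the iterates tends to zero uniformly over nodes and rounds.

To our knowledge, these are the first sharp support recovery thresholds for the iterates of a decentralized method.

Section 2 reformulates the algorithm, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material after the references.

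We write $|v|$ for the Euclidean norm, $\bar v$ for the average entry, and $1_U$ for the indicator vector of $U$. The operator $\mathcal T_\lambda$ soft-thresholds each entry at $\lambda$. The network has degrees $d_j$, neighborhoods $\mathcal N(j)$ and Laplacian $L$, whose second smallest eigenvalue is $\mu_2$. Let $\mathcal S=\mathrm{supp}(\beta^\dagger)$ and $s=|\mathcal S|$. Constants $C,c$ may change between lines, but never depend on $n$, $p$ or the round $t$.

## 2. The Iterates of Decentralized 1-Bit Compressive Sensing

### 2.1 Generalized ADMM

Let $(X^{(j)},y^{(j)})$ be the data at node $j$, and put $H_j=X^{(j)\rm T}X^{(j)}/n$ and $h_j=X^{(j)\rm T}y^{(j)}/n$. The pooled estimate $\widehat\beta$ minimizes
$$\frac1{2N}\sum_{j=1}^m|y^{(j)}-X^{(j)}\beta|^2+\lambda|\beta|_1.\tag{2.1}$$
Algorithm 1 of CZZ, which builds on Chang et al. (2015), iterates
$$\begin{aligned}\mathbf p^{(j)}_{t+1}&=\mathbf p^{(j)}_t+\tau\sum_{i\in\mathcal N(j)}(\beta_t^{(j)}-\beta_t^{(i)}),\\ \beta^{(j)}_{t+1}&=\omega_j\mathcal T_\lambda\Big\{(\rho_jI-H_j)\beta^{(j)}_t+h_j-\mathbf p^{(j)}_{t+1}+\tau\sum_{i\in\mathcal N(j)}(\beta_t^{(j)}+\beta_t^{(i)})\Big\},\end{aligned}\tag{2.2}$$
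where $\omega_j=1/(\rho_j+2\tau d_j)$ and $\mathbf p_0^{(j)}=0$. We use the start $\beta_0^{(j)}=0$, which CZZ explicitly allow.

(A1) The network is connected and $m\ge2$. The network, $\tau>0$ and $\rho_j>1$ are fixed, and the nodes use a common step $\omega_j=\omega$.

A common step can be arranged on any network through the choice of the $\rho_j$. Differencing (2.2) then gives PG-EXTRA (Shi et al., 2015) with mixing matrix $I-2\omega\tau L$, so our results also apply to that method. See Hong and Chang (2017) for such equivalences.

### 2.2 A friction formulation

Put $M=\omega^{-1}-1>2\tau d_{\max}$ and $J=MI-\tau L$. The matrix $J$ is positive definite, because
$$x^{\rm T}Jx=\sum_j(\rho_j-1)x_j^2+\tau\sum_{\text{edges }\{i,j\}}(x_i+x_j)^2.\tag{2.3}$$
Fix a coordinate $\ell$, and let $b_t=b_t^\ell\in\mathbb R^m$ collect its values at the nodes. Define its *load* $g_t=g_t^\ell\in\mathbb R^m$ by $g_{t,j}=\{h_j-(H_j-I)\beta_t^{(j)}\}_\ell$. With $u_t=b_0+\dots+b_t$, the algorithm becomes
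$$b_{t+1}=\omega\mathcal T_\lambda(Jb_t-\tau Lu_t+g_t),\qquad b_0=0.\tag{2.4}$$
Equivalently,
$$J(b_{t+1}-b_t)+b_{t+1}+\tau Lu_{t+1}+\lambda\,\partial|b_{t+1}|_1\ni g_t.$$
This is a system of masses with position $u_t$ and velocity $b_t$. The masses are joined by springs along the edges and are subject to viscous and dry friction. A coordinate is correctly declared null exactly when all the masses have stopped.

### 2.3 Traps of a network

For a nonempty set $U$ of nodes, let $\mu(U)$ be the smallest eigenvalue of the submatrix $L_{U\times U}$, that is, its Dirichlet eigenvalue. We call $U$ a *trap* if
$$4\tau\mu(U)\{M-\tau\mu(U)\}\le1.\tag{2.5}$$
This says that the lowest mode of $U$ does not oscillate when the other nodes are held still. Let $k^*$ be the size of a smallest trap. The whole network is a trap, so $k^*\le m$. Since $\mu_2(1-|U|/m)\le\mu(U)\le d_{\max}$, we also have
$$m-k^*<m/(4\tau^2\mu_2d_{\max}).\tag{2.6}$$

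## 3. Theoretical Results

We say that *the iterates recover the support* if $\mathrm{supp}(\beta_t^{(j)})=\mathcal S$ for all $j$ and all large $t$. Let $\mathrm{FP}_j$ be the number of $\ell\notin\mathcal S$ with $\beta_{t,\ell}^{(j)}\ne0$ for *every* $t\ge1$. Let $\mathrm{FP}_\infty$ be the number of $\ell\notin\mathcal S$ with $b_t^\ell\neq0$ for infinitely many $t$. Thus $\mathrm{FP}_j\le\mathrm{FP}_\infty$.

(A2) The signal has unit norm, and $s$ and its nonzero entries are fixed. The gains $(2q_j-1)\{\pi(1+\sigma_j^2)/2\}^{-1/2}$ have a common value $\kappa\ne0$. Put $\nu=1-\kappa^2$.

(A3) Both $n$ and $p$ diverge, and $\lambda=\{1+o(1)\}\{2\nu\log p/(kn)\}^{1/2}$ for a constant $k>0$.

(A4) We have $\tau\mu_2\ge1$, $\tau d_{\min}\ge1$ and $\lambda_{\min}(J)\ge1/4$.

Assumption (A2) describes a favorable case, so the failures below are not due to weak signals or heterogeneity. In (A3), $\nu$ is the residual variance, and $\lambda$ is the critical penalty level for $kn$ measurements. For both designs below, $\mathbb P\{\mathrm{supp}(\widehat\beta)=\mathcal S\}$ tends to one if $k<m$ and to zero if $k>m$, in line with Wainwright (2009). Assumption (A4) is used only for Gaussian designs. Its last part holds whenever all $\rho_j\ge5/4$.

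We start with a deterministic result.

**Proposition 1** (Critical Load)**.** Assume (A1), and let $g_t=g$ be constant in (2.4).

(a) If $|g|^2<k^*\lambda^2$, then $b_t=0$ for all large $t$.

(b) Let $U$ be a trap of size $k^*$. Every neighborhood of $1_U$ contains an open ball such that, for $g/\lambda$ in this ball, $\mathrm{supp}(b_t)=U$ for all $t\ge1$.

Failure therefore occurs on an open set of data. The load is constant when $H_j=I$, which a system designer can arrange.

**Theorem 1** (Orthogonal Designs)**.** Assume (A1)–(A3) and $p\le n$. Let the $n^{-1/2}X^{(j)}$ be independent and uniformly distributed among matrices with orthonormal columns.

(a) If $k<k^*$, the iterates recover the support with probability approaching one.

(b) If $k>k^*$, then $\mathrm{FP}_\infty=p^{1-k^*/k+o_p(1)}$. The same holds for $\mathrm{FP}_j$ at every node of every smallest trap.

On well-connected networks $k^*$ is close to $m$, so orthogonal designs lose little. Gaussian designs with $p\ll n$ are nearly orthogonal, and one might expect the same of them. The next theorem shows otherwise.

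Define $k_0=m(2k^*/m-1)^2$. By (2.6), Assumption (A4) gives $k_0\ge\max(m/4,1)$, and $k_0=m$ whenever $4\tau^2\mu_2d_{\max}\ge m$.

**Theorem 2** (Gaussian Designs)**.** Assume (A1)–(A4), $p^2/n\to0$ and $k<k_0$. Let the sensing vectors be independent $\mathcal N(0,I_p)$. For each $\epsilon>0$, the following hold with probability approaching one.

(a) If $k>1$, then $\min_j\mathrm{FP}_j\ge p^{1-1/k-\epsilon}$.

(b) Suppose $\kappa^2\le0.4$. If $k<1$, the iterates recover the support. If $k>1$, then $\mathrm{FP}_\infty\le p^{1-1/k+\epsilon}$.

(c) For every $\kappa$, the iterates recover the support if $k<\nu$.

The condition $\kappa^2\le0.4$ holds, for example, when $\sigma_j\ge1$. Under it, both the threshold $k=1$ and the exponent are exact. In general the threshold lies between $\nu\ge1-2/\pi$ and $1$, however large $m$ is.

The mechanism differs from that of Theorem 1. Through sample correlations, the load of a null coordinate drifts as the signal coordinates converge. On a well-connected network this drift is the slowest motion in the system. For suitable coordinates it never reverses, and it pushes a single node against its threshold forever.

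**Corollary 1.** Assume (A1), (A2), (A4) and the Gaussian design, with $p=\lfloor n^a\rfloor$ and $0<a<1/2$. Let $\lambda=C_0(\log N/N)^{1/2}$ with $C_0\ge2$, and suppose $m>C_0^2/(2\nu a)$. Then $\mathbb P\{\mathrm{supp}(\widehat\beta)=\mathcal S\}\to1$, whereas
$$\sup_{t\ge1}\max_jF_1(\beta_t^{(j)})\to0\quad\text{in probability}.$$

Indeed, here $k=2\nu am/C_0^2\in(1,m/4)$, and the $F_1$-score at node $j$ is at most $2s/\mathrm{FP}_j$. The corollary is consistent with Theorem 2 of CZZ, which concerns the limit. It shows that their theorem cannot be extended to the output of the algorithm, whatever the number of rounds or the stopping rule.

## 4. Numerical Examples

The values in this section come from closed formulas, not simulation. We take $\rho_j=2$.

### 4.1 Effect of network topology

On a ring, an arc of $i<m$ nodes has Dirichlet eigenvalue $2-2\cos\{\pi/(i+1)\}$. For $\tau=1$, the left side of (2.5) is $1.149$ at $i=12$ and $0.993$ at $i=13$. Hence $k^*=\min(m,13)$, and enlarging a ring beyond thirteen nodes does not improve the threshold. On a complete graph with $\tau=1$, we have $k^*=k_0=m$.

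Table 1: Thresholds and false positives for $m=50$, $\tau=1$ and $\kappa^2\le0.4$.

| Estimate | Critical $k$ | Lasting false positives at $k=25$ |
|---|---|---|
| Pooled | 50 | none |
| Iterates, complete graph, orthogonal | 50 | none |
| Iterates, ring, orthogonal | 13 | $p^{0.48+o_p(1)}$ |
| Iterates, complete graph, Gaussian | 1 | $p^{0.96+o_p(1)}$ |

### 4.2 Effect of a drifting load

Take a triangle with $\tau=\lambda=1$ and zero load at nodes 2 and 3. Under the constant load $35/16$ at node 1, the iterates vanish after finitely many rounds, by Lemma 2 below. Under the load $35/16-(5/6)^t$, which has the same limit,
$$b_{t,1}=\frac18\Big[\Big(\frac56\Big)^t-\mathrm{Re}\Big\{\Big(\frac{7+\mathrm i\sqrt{23}}{12}\Big)^t\Big\}\Big]>0\qquad\text{for all }t\ge1.$$

## 5. Conclusion

The iterates of decentralized ADMM and their limit have different thresholds for support recovery. The gap is governed by the smallest trap for orthogonal designs, and by slow drift for Gaussian designs.

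The false positives are small. By linear convergence, discarding entries below $1/t$ eventually restores the support of the limit. Our results show that some step of this kind is necessary, and that the raw messages need not become sparse.

Several cases remain open. We have not treated warm starts, unequal steps or gains, or growing $s$ and $m$. For Gaussian designs we have not treated weakly connected networks, $k\ge k_0$, or $p$ of order $n^{1/2}$ and beyond. In particular, the experiments of CZZ use warm starts and $p$ comparable to $n$, and so lie outside our theorems.

## References

Baji, B., A. Cabot, and J. I. Díaz (2007). Asymptotics for some nonlinear damped wave equation: finite time convergence versus exponential decay results. *Annales de l'Institut Henri Poincaré C 24*, 1009–1028.

Bareilles, G. and F. Iutzeler (2020). On the interplay between acceleration and identification for the proximal gradient algorithm. arXiv:1909.08944.

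Bolouri, K. (2026). Local epochs, averaging, and variable selection in federated Lasso. arXiv:2609.17685.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *42nd Annual Conference on Information Sciences and Systems*, pp. 16–21.

Cabot, A. (2008). Stabilization of oscillators subject to dry friction: finite time convergence versus exponential decay results. *Transactions of the American Mathematical Society 360*, 103–121.

Chang, T.-H., M. Hong, and X. Wang (2015). Multi-agent distributed optimization via inexact consensus ADMM. *IEEE Transactions on Signal Processing 63*, 482–497.

Chen, C., L. Zhu, and Z. Zhu (to appear). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*, doi:10.5705/ss.202024.0329.

Díaz, M., P. Izquierdo Lehmann, H. Lu, and J. Yang (2026). Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

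Hare, W. L. and A. S. Lewis (2004). Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis 11*, 251–266.

Hong, M. and T.-H. Chang (2017). Stochastic proximal gradient consensus over random networks. arXiv:1511.08905.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*, A2062–A2086.

Liang, J., J. Fadili, and G. Peyré (2018). Local linear convergence analysis of primal-dual splitting methods. arXiv:1705.01926.

Liu, T., H. Lu, and D. Ge (2027). On finite identification in PDHG for linear programming. arXiv:2612.41255.

Shi, W., Q. Ling, G. Wu, and W. Yin (2015). A proximal gradient algorithm for decentralized composite optimization. *IEEE Transactions on Signal Processing 63*, 6013–6023.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

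Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*, 2183–2202.

## Supplementary Material

### Appendix A. Constant loads

By homogeneity, we take $\lambda=1$ in Appendices A and B. For $w=(b,z)$, define $\Phi(w)=(b',z')$ by
$$b'=\omega\mathcal T_1(Jb+z),\qquad z'=z-\tau Lb'.$$
This map is Lipschitz and preserves $\bar z$. Since $\omega^{-1}I=J+I+\tau L$,
$$z'=J(b'-b)+b'+\psi',\qquad\psi'\in\partial|b'|_1.\tag{S.1}$$
With $w_t=(b_t,g_t-\tau Lu_t)$, recursion (2.4) reads $w_{t+1}=\Phi(w_t)+(0,g_{t+1}-g_t)$ and $w_0=(0,g_0)$.

**Lemma 1.** (a) On each set $\{\bar z=\text{const}\}$, the map $\Phi$ is nonexpansive in a fixed norm. Every orbit converges, with $b_t\to\mathcal T_1(\bar z)1$.

(b) The squared seminorm $\mathcal E(w)=|z|^2+\tau b^{\rm T}LJb$ satisfies $\mathcal E(\Phi w)\le\mathcal E(w)$.

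*Proof.* (a) Use the inner product with squared norm $b^{\rm T}Jb+z^{\rm T}(\tau L)^+z$ on $\mathbb R^m\times1^\perp$, where $+$ denotes the pseudoinverse. For the difference $\delta w$ of two points, (S.1) gives
$$\langle\delta w',\delta w'-\delta w\rangle=-|\delta b'|^2-\delta b'^{\rm T}\delta\psi'\le0.$$
Thus $\Phi$ is firmly nonexpansive. It has the fixed point $(\mathcal T_1(\bar z)1,\bar z1)$, so every orbit converges to a fixed point. At any fixed point $Lb=0$, and averaging (S.1) gives $b=\mathcal T_1(\bar z)1$.

(b) The matrix $LJ$ is symmetric and positive semidefinite. Also, $b'^{\rm T}L\psi'=\sum_{\{i,j\}}(b_i'-b_j')(\psi_i'-\psi_j')\ge0$. Hence
$$|z|^2\ge|z'|^2+2\tau b'^{\rm T}Lz'\ge|z'|^2+2\tau b'^{\rm T}LJ(b'-b)\ge\mathcal E(w')-\tau b^{\rm T}LJb.\qquad\square$$

The next proof plays a positive quadratic form against the radius of convergence of a power series with nonnegative coefficients. Liu et al. (2027) use this device for linear programs.

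**Lemma 2.** Consider an orbit of $\Phi$ with $|\bar z|\le1$ and limit $(0,z_\infty)$. Suppose the set $U$ of nodes with $b_{t,j}\neq0$ infinitely often is nonempty. Then $U$ is a trap, and $|z_{\infty,j}|=1$ on $U$. Under (A4), moreover, $|\bar z|\ge2k^*/m-1$.

*Proof.* By (S.1), $\psi_t\to z_\infty$. Therefore $|z_\infty|_\infty\le1$, and $|z_{\infty,j}|=1$ on $U$. After a shift of time, every $b_t$ lies in the cone
$$\mathcal C=\{x:\mathrm{supp}(x)\subseteq U,\ x_jz_{\infty,j}\ge0\text{ for all }j\}.$$
Put $K(\zeta)=\zeta^2J-\zeta I+\tau L$. We claim that
$$x^{\rm T}K(\zeta)x\le0\quad\text{for some }\zeta\ge0\text{ and some unit }x\in\mathcal C.\tag{S.2}$$

Suppose not. Taking $\zeta=0$ shows that $|x|\le C|Lx|$ on $\mathcal C$. As $\tau L\sum_{i=1}^tb_i=z_0-z_t$ is bounded, the tails $v_t=\sum_{i>t}b_i$ are finite. They are nonzero, lie in $\mathcal C$, and satisfy $z_t-z_\infty=\tau Lv_t$. By (S.1), for $t\ge1$,
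$$\psi_{t+1}-z_\infty=J(v_{t-1}-2v_t+v_{t+1})-(v_t-v_{t+1})+\tau Lv_{t+1}.\tag{S.3}$$
The left side has nonpositive inner product with every element of $\mathcal C$. Testing against $b_t=v_{t-1}-v_t$ gives $|b_t|\le C|v_t|$, and so $|v_{t-1}|_1\le C|v_t|_1$. The series $\sum_t|v_t|_1y^t$ therefore has a finite radius of convergence $y_*\ge1$.

For $y\in(y_*,y_*+1]$, let $V_T=\sum_{t\le T}y^tv_t\in\mathcal C$ and $P_T=|V_T|_1$. Then $P_T\to\infty$ and $\limsup P_T^{1/T}=y/y_*$. Multiply (S.3) by $y^{t+1}$ and sum over $1\le t\le T$. The right side becomes $K(y-1)V_T+O(1+y^T|v_T|_1)$. Testing against $V_T$ gives
$$cP_T\le1+P_T-P_{T-1},$$
with $c\in(0,1)$ independent of $y$. Thus $P_{T-1}\le(1-c/2)P_T$ for large $T$. This is impossible when $y$ is close to $y_*$, which proves (S.2).

Let $l=\tau x^{\rm T}Lx$. By (S.2), $4l(M-l)\le1$. We have $l\ge\tau\mu(U)$. By (2.3) and $(x_i+x_j)^2\ge(|x_i|-|x_j|)^2$, we also have $M-l=x^{\rm T}Jx\ge\tau\mu(U)$. Concavity of $l(M-l)$ now gives (2.5).

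Assume (A4). The eigenvalues of $K(\zeta)$ have the form $a\zeta^2-\zeta+l$, with $a\ge1/4$, $l\ge0$ and $a+l=M>2$. Either $a\ge1$ or $l>1$, so they are positive for $\zeta>1$. Hence $\zeta\le1$ in (S.2), and the off-diagonal entries of $K(\zeta)$ are nonpositive. Splitting $x$ into positive and negative parts,
$$0\ge x^{\rm T}K(\zeta)x\ge x_+^{\rm T}K(\zeta)x_++x_-^{\rm T}K(\zeta)x_-.$$
By the preceding paragraph, the support of $x_+$ or of $x_-$ is a trap. Thus at least $k^*$ entries of $z_\infty$ equal $1$, or at least $k^*$ equal $-1$. The others lie in $[-1,1]$, so $|\bar z|\ge2k^*/m-1$. $\square$

We next describe the linear modes. Put $r=1-\omega=\omega M$. For $0\le\mu\le2d_{\max}$, let $B_\mu$ be the map
$$(b,v)\mapsto(b',v-b'),\qquad b'=\omega\{(M-\tau\mu)b+\tau\mu v\}.$$
Its characteristic polynomial is
$$\chi_\mu(x)=(x-1)(x-r)+\omega\tau\mu(2x-1).$$
The roots have positive product $r-\omega\tau\mu$ and positive sum $1+r-2\omega\tau\mu$. The discriminant is $\omega^2\{1-4\tau\mu(M-\tau\mu)\}$. Considering real and complex roots separately gives, for $x>0$,
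$$\chi_\mu(x)>0\ \text{ and }\ r-\omega\tau\mu<x^2\quad\Longrightarrow\quad\text{both roots have modulus below }x.\tag{S.4}$$
Under (A4) we have $r>2/3$, so (S.4) applies with $x=r$ whenever $\tau\mu\ge1$.

*Proof of Proposition 1.* (a) We have $|\bar g|<1$. If the orbit does not stop, Lemmas 1 and 2 give $k^*\le|z_\infty|^2\le\mathcal E(w_0)=|g|^2$, a contradiction.

(b) A smallest trap is connected. By the Perron–Frobenius theorem, $\mu(U)$ is a simple eigenvalue of $L_{U\times U}$ with a positive eigenvector $\phi$. The roots $x_1\ge x_2>0$ of $\chi_{\mu(U)}$ are real. Their sum exceeds one because $2\tau\mu(U)<M$, so $x_1>1/2$. By (S.4), the roots for every other eigenvalue of $L_{U\times U}$ have modulus below $x_1$.

Consider the linear recursion obtained from (2.4) by declaring $b_t$ positive on $U$ and zero elsewhere. Take $g_U=1+\theta(\phi+\delta)$ with $\theta>0$. Expanding in eigenvectors gives, uniformly in $t\ge1$,
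$$b_{t,U}=\omega\theta\pi_t\{\phi+O(|\delta|)\},\qquad\pi_t=\sum_{i=0}^{t-1}x_1^ix_2^{t-1-i}\ge x_1^{t-1}.$$
This is positive when $|\delta|$ is small.

If $U$ is a proper subset, then $\mu(U)>0$ and (S.4) gives $x_1<1$. The argument of $\mathcal T_1$ at a node $i\notin U$ is then $g_i+O(\theta)$, uniformly in $t$. For small $\theta$, $|\delta|$ and $|g_{U^c}|$, the linear solution therefore solves (2.4). These loads form an open set with $1_U$ in its closure. $\square$

### Appendix B. Varying loads

The key estimate says that a null coordinate forgets its past faster than any prescribed geometric rate.

**Lemma 3.** Assume (A4). Fix $\gamma\in(0,1)$, $0\le\alpha<2k^*/m-1$, $R$ and $T_0$. Suppose that
$$|g_0|+\sum_{i<t}|g_{i+1}-g_i|\le R,\qquad|\bar g_i|\le\alpha\ \text{ for }T_0\le i\le t.$$
Then, with $C$ independent of $t$ and of the loads,
$$|b_{t+1}|\le C\Big\{\gamma^t|g_0|+\sum_{i<t}\gamma^{t-i}|g_{i+1}-g_i|\Big\}.$$

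*Proof.* Let $D(w)=|b|+|\mathcal T_1(z)|$. This is the distance from $w$ to $\{0\}\times[-1,1]^m$, a set of fixed points of $\Phi$. Hence $D(\Phi w)\le CD(w)$. Let $\mathcal K(R,\alpha)=\{|b|\le R,\ |z|\le R,\ |\bar z|\le\alpha\}$. We first find $T$ such that every $w\in\mathcal K(R,\alpha)$ satisfies
$$D(\Phi^iw)\le\gamma^iD(w)\quad\text{for some }1\le i\le T.\tag{S.5}$$

Fix $\alpha'\in(\alpha,2k^*/m-1)$ and a small $\epsilon>0$. By Lemma 2, every orbit from the compact set $\mathcal K'=\mathcal K(R+1,\alpha')\cap\{D\ge\epsilon\}$ reaches $D=0$. The open sets $\{D(\Phi^iw)<\gamma^iD(w)\}$ thus cover $\mathcal K'$. A finite subcover gives (S.5) on $\mathcal K'$.

The case $D(w)=0$ is trivial. We reduce the case $0<D=D(w)<\epsilon$ to $\mathcal K'$ by magnification. With $\theta=D/(1-\alpha)$, the point $(0,(1-\theta)z+\theta\bar z1)$ is fixed by $\Phi$ and lies within $CD$ of $w$. By Lemma 1(a), the orbit $(b_i,z_i)$ of $w$ satisfies
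$$|z_i-z|_\infty\le C_1D,\qquad|Jb_i+z_i-z|_\infty\le C_1D\qquad(i\ge0),$$
where $C_1\ge1$ does not depend on $\epsilon$. Let $\Theta=\epsilon/D$, and define $\widetilde w=(\Theta b,\widetilde z)$ by
$$\widetilde z_j=\begin{cases}\mathrm{sign}(z_j)+\Theta\{z_j-\mathrm{sign}(z_j)\},&|z_j|\ge1-C_1D,\\(1-C_1\epsilon)z_j,&\text{otherwise}.\end{cases}$$
If $2C_1\epsilon<1$, then $\mathcal T_1(\widetilde z+\Theta x)=\Theta\mathcal T_1(z+x)$ whenever $|x|_\infty\le C_1D$. By induction, $\Phi^i\widetilde w=(\Theta b_i,\widetilde z+\Theta(z_i-z))$. Hence $D(\Phi^i\widetilde w)=\Theta D(\Phi^iw)$ for all $i\ge0$. Since $\widetilde w$ is within $C\epsilon$ of $w$, it lies in $\mathcal K'$ for small $\epsilon$. This proves (S.5).

Now consider the orbit $w_i$ under the varying load. Lemma 1(b) gives $|z_i|\le R$. The bound $|b_{i+1}|\le r|b_i|+\omega|z_i|$ gives $|b_i|\le R$. As $\bar z_i=\bar g_i$, we have $w_i\in\mathcal K(R,\alpha)$ for $T_0\le i\le t$.

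Split $[0,t]$ into an initial block of length at most $T_0$, successive blocks supplied by (S.5), and a final block of length below $T$. On each middle block $[a,a']$, the Lipschitz property gives
$$D(w_{a'})\le\gamma^{a'-a}D(w_a)+C\sum_{a\le i<a'}|g_{i+1}-g_i|.$$
On the two end blocks the same bound holds with an extra constant factor. Iterating, and using $|b_{t+1}|\le CD(w_t)$, completes the proof. $\square$

**Lemma 4.** Assume (A4). For each node $j$ there are $\Gamma_j>0$ and $\epsilon_0>0$ with the following property. Suppose that, for all $t$, $|g_{t,i}|\le1/2$ for $i\ne j$ and $g_{t,j}=g_*-f_t$, where
$$0<f_0\le\epsilon_0,\qquad|f_{t+1}/f_t-r|\le\epsilon_0,\qquad|(g_*-1)/f_0-\Gamma_j|\le\epsilon_0.$$
Then $b_{t,j}>0$ for every $t\ge1$.

*Proof.* Consider the linear recursion in which only node $j$ moves, with positive sign. The pair $y_t=(b_{t,j},(g_*-1)/(\tau d_j)-u_{t,j})$ satisfies
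$$y_{t+1}/f_{t+1}=(f_t/f_{t+1})\{B_{d_j}y_t/f_t+\omega(-1,1)\}.\tag{S.6}$$

First take $f_t=r^t$. Differencing gives a recurrence for $b_{t,j}$ with characteristic polynomial $\chi_{d_j}$ and right side $\omega^2r^{t-1}$. If $x$ is a root of $\chi_{d_j}$, one solution is
$$b_t^\circ=\omega^2\{r^t-\mathrm{Re}(x^t)\}/\chi_{d_j}(r).$$
It has $b_0^\circ=0$, and it corresponds to $g_*-1=\Gamma_j$ if we define $\Gamma_j=1+b_1^\circ/\omega$. By (S.4), $|x|<r$, so $\inf_{t\ge1}b_t^\circ/r^t>0$.

In a norm with $\|B_{d_j}\|<r$, the maps (S.6) are uniform contractions for small $\epsilon_0$. Under the hypotheses, $y_t/f_t$ therefore stays within $C\epsilon_0$ of its value in the special case. Thus $0<b_{t,j}\le Cf_t$ for $t\ge1$, and $u_{t,j}\le Cf_0$. At every other node, the argument of $\mathcal T_1$ has modulus at most $1/2+C\epsilon_0<1$. The linear solution therefore solves (2.4). $\square$

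**Lemma 5.** Suppose that $g_t\to g_*$ with $|g_*|_\infty<1$, that $\sum_i\sup_tg_{t,i}^2\le5/3$, and that $|g_t-g_{t'}|_\infty\le1$ for all $t,t'$. Then $b_t=0$ for all large $t$.

*Proof.* Let $G_i=\sup_t|g_{t,i}|$. If all $G_i\le1$, then $b_t\equiv0$. Otherwise exactly one node $j$ has $G_j=1+\theta>1$, and $\theta<0.3$. By symmetry we may assume $g_{t,j}\ge0$ for all $t$.

Consider the scalar recursion $b_{t+1}=\omega(J_{jj}b_t-\tau d_ju_t+g_{t,j}-1)_+$. Multiplying by $b_{t+1}$ and summing gives $J_{jj}b_t^2+\tau d_ju_t^2\le2\theta u_t$. Since $J_{jj}\ge\tau d_j$,
$$(\tau d_jb_t)^2+(\tau d_ju_t-\theta)^2\le\theta^2.$$
Hence $\tau d_ju_t\le2\theta<1$ and $\tau(b_t+u_t)\le2.5\theta$. The argument of $\mathcal T_1$ at node $j$ thus exceeds $-1$. At a node $i\ne j$, its modulus is at most
$$G_i+2.5(G_j-1)\le(7.25\times5/3)^{1/2}-2.5<1.$$
So the scalar recursion, extended by zeros, solves (2.4). The sequence $u_t$ is nondecreasing and bounded, and hence $b_t\to0$. The argument at node $j$ converges to $g_{*,j}-\tau d_ju_\infty<1$, so $b_t=0$ eventually. $\square$

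### Appendix C. Proof of Theorem 1

**Lemma 6.** Let $Z_\ell$, $\ell\notin\mathcal S$, be independent standard normal vectors of fixed dimension. Let $\Xi_\ell=\{k/(2\log p)\}^{1/2}QZ_\ell$, where the random matrix $Q$ tends to $I$ in probability. For fixed $a,\delta,\epsilon>0$, the following hold with probability approaching one.

(a) At most $p^{1-a/k+\epsilon}$ indices have $|\Xi_\ell|^2\ge a$.

(b) If $a<k$, and $x$ is independent of the $Z_\ell$ with $|x|^2\le a$, then at least $p^{1-a/k}/4$ indices have $|\Xi_\ell-x|\le\delta$.

*Proof.* By slightly decreasing $a$ in (a) and $\delta$ in (b), we may take $Q=I$. Part (a) follows from the chi-square tail and Markov's inequality. For a centered ball $B$, Jensen's inequality gives $\mathbb P(Z_\ell\in y+B)\ge e^{-|y|^2/2}\mathbb P(Z_\ell\in B)$. Given $x$, the count in (b) is thus binomial with mean at least $\{1-o(1)\}p^{1-a/k}$, and Chebyshev's inequality applies. $\square$

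In Theorem 1 we have $H_j=I$, so the loads $g^\ell=(h_{j,\ell})_j$ are constant. Write $X^{(j)}_{\mathcal S}=G(G^{\rm T}G/n)^{-1/2}$, where $G$ is an $n\times s$ standard Gaussian matrix. Since $G^{\rm T}G/n\to I$, the uniform law of large numbers and Stein's lemma give $h_{j,\mathcal S}\to\kappa\beta^\dagger_{\mathcal S}$ in probability. As $\lambda\to0$, Lemma 1(a) shows that the signal coordinates are eventually nonzero at every node, with probability approaching one.

Given $(X_{\mathcal S}^{(j)},y^{(j)})$, the vector $h_{j,\mathcal S^c}$ is distributed as $(1-|h_{j,\mathcal S}|^2)^{1/2}$ times the first $p-s$ entries of a uniform unit vector in $\mathbb R^{n-s}$. Writing that vector as a normalized Gaussian shows that $\Xi_\ell=g^\ell/\lambda$ has the form in Lemma 6.

Proposition 1(a) and Lemma 6(a), with $a=k^*$, give part (a) and the upper bound in part (b). Proposition 1(b) and Lemma 6(b), with $a$ arbitrarily close to $k^*$, give the lower bound.

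Lemma 6 also gives $\max_{\ell\notin\mathcal S}|\bar g^\ell|/\lambda\to(k/m)^{1/2}$. Since $\widehat\beta_\ell=\mathcal T_\lambda(\bar g^\ell)$, the pooled threshold is $k=m$. $\square$

### Appendix D. Proof of Theorem 2

*Step 1: The limiting loads.* Let $\mathcal F$ be generated by all $(X^{(j)}_{\mathcal S},y^{(j)})$, and let $\widetilde\beta$ minimize (2.1) among vectors supported on $\mathcal S$. Then $\widetilde\beta$ is $\mathcal F$-measurable, and $\widetilde\beta_{\mathcal S}\to\kappa\beta^\dagger_{\mathcal S}$ in probability. Put $g^\ell_{*,j}=\{h_j-(H_j-I)\widetilde\beta\}_\ell$. For $\ell\in\mathcal S$, optimality and the central limit theorem give
$$\bar g_*^\ell=\widetilde\beta_\ell+\lambda\,\mathrm{sign}(\widetilde\beta_\ell),\qquad|g_*^\ell-\bar g_*^\ell1|=O_p(n^{-1/2}).\tag{S.7}$$

For $\ell\notin\mathcal S$, let $A_\ell$ be the $m\times s$ matrix with rows $(H_j)_{\ell\times\mathcal S}$. Given $\mathcal F$, the pairs $n^{1/2}(g_*^\ell,\nu^{1/2}A_\ell)$ are independent and identically distributed centered Gaussians. Their covariance tends to $\nu I$, because $Y-\kappa x^{\rm T}\beta^\dagger$ has second moment $\nu$ and is uncorrelated with $x_{\mathcal S}$. Hence
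$$\Xi_\ell=(g_*^\ell,\nu^{1/2}A_\ell)/\lambda$$
has the form in Lemma 6, with the $Z_\ell$ independent of $\mathcal F$. In particular, $\max_{\ell\notin\mathcal S}|\bar g_*^\ell|/\lambda\to(k/m)^{1/2}$. Since $\widehat\beta=\widetilde\beta$ exactly when this maximum is at most one, the pooled threshold is again $k=m$.

Put $\eta=(p/n)^{1/2}$, so that $\eta^2=o(n^{-1/2})=o(\lambda)$. Because $k<k_0$, we can fix $\alpha_0$ strictly between $(k/m)^{1/2}$ and $2k^*/m-1$. With probability approaching one, the $O_p$ term in (S.7) is at most $\eta$, and
$$\max_j\|H_j-I\|_{\rm op}\le C\eta,\quad\sum_{\ell\notin\mathcal S}|g_0^\ell|^2\le C\eta^2,\quad\max_{\ell\notin\mathcal S}|\Xi_\ell|\le C,\quad\max_{\ell\notin\mathcal S}|\bar g_*^\ell|\le\alpha_0\lambda.$$
The first bound is the standard Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1). The second holds because the null entries of $h_j$ are independent $\mathcal N(0,1/n)$. We work on this event.

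*Step 2: The average signal error dominates in every round.* Let $e_t\in\mathbb R^s$ be the network average of $(\beta_t^{(j)}-\widetilde\beta)_{\mathcal S}$. Padding it with zeros, write $\beta_t^{(j)}=\widetilde\beta+e_t+\delta_t^{(j)}$. We prove by induction that
$$\max_j|\delta_t^{(j)}|\le C_*\eta|e_t|,\tag{S.8}$$
and that $\beta^{(j)}_{t,\mathcal S}$ has the signs of $\widetilde\beta_{\mathcal S}$ for $t\ge1$. At $t=0$ we have $\delta_0^{(j)}=0$ and $e_0=-\widetilde\beta_{\mathcal S}$.

Assume the claim through round $t$. Take $n$ so large that $C_*\eta\le1$ and $C_*\eta^2\le\lambda$. The constants in the rest of the induction then do not depend on $C_*$. At node $j$, the vector of load errors in round $i$ is $-(H_j-I)(e_i+\delta_i^{(j)})$. Thus, for $i\le t$,
$$\Big(\sum_{\ell=1}^p|g_i^\ell-g_*^\ell|^2\Big)^{1/2}\le C\eta|e_i|,\qquad\max_{\ell\notin\mathcal S}|g_i^\ell-g_*^\ell|\le C\lambda|e_i|.\tag{S.9}$$

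Compute round $t+1$ on $\mathcal S$ provisionally with the claimed signs. Averaging (2.4) and using (S.7) gives
$$e_{i+1}=re_i+\omega(\bar g_i^\ell-\bar g_*^\ell)_{\ell\in\mathcal S}=re_i+O(\eta|e_i|),\qquad i\le t.\tag{S.10}$$
By (S.4), we can fix $\gamma<r$ above the spectral radius of $B_\mu$ for every nonzero eigenvalue $\mu$ of $L$. From (S.10), for $i\le t+1$,
$$e_i=r^ie_0+O(\eta),\qquad|e_i|\le C\Big(\frac{1+r}2\Big)^i,\qquad\gamma^t+\sum_{i\le t}\gamma^{t-i}|e_i|\le C|e_{t+1}|.\tag{S.11}$$

Let $\phi$ be a unit eigenvector of $L$ with eigenvalue $\mu>0$, and let $\ell\in\mathcal S$. The pair $(\phi^{\rm T}b_i^\ell,\ \phi^{\rm T}g_*^\ell/(\tau\mu)-\phi^{\rm T}u_i^\ell)$ starts at size $O(\eta)$. It evolves by $B_\mu$ with forcing $O(\eta|e_i|)$. By (S.11), the disagreement on $\mathcal S$ in round $t+1$ is at most $C\eta|e_{t+1}|$. The provisional iterate on $\mathcal S$ is therefore $(1-r^{t+1})\widetilde\beta_{\mathcal S}+O(\eta)$. It has the claimed signs, so it is the true iterate.

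By (S.9) and (S.11), every null load divided by $\lambda$ meets the hypotheses of Lemma 3, with the same $R$, $T_0$ and $\alpha\in(\alpha_0,2k^*/m-1)$. That lemma and Minkowski's inequality give
$$\Big(\sum_{\ell\notin\mathcal S}|b_{t+1}^\ell|^2\Big)^{1/2}\le C\eta\Big(\gamma^t+\sum_{i\le t}\gamma^{t-i}|e_i|\Big)\le C\eta|e_{t+1}|.$$
Choosing $C_*$ larger than the sum of the two constants closes the induction.

Let $\Delta=m^{-1}\sum_j(H_j-I)_{\mathcal S\times\mathcal S}$. By (S.8), uniformly in $t\ge0$ and $\ell\notin\mathcal S$,
$$g_t^\ell=g_*^\ell-A_\ell e_t+O(\eta^2|e_t|),\qquad e_{t+1}=(rI-\omega\Delta)e_t+O(\eta^2|e_t|).\tag{S.12}$$

*Step 3: The error never reverses.* Fix $\epsilon'>0$. We find $c>0$ and an $\mathcal F$-measurable unit vector $v$ such that, with probability at least $1-\epsilon'$ for large $n$,
$$v^{\rm T}e_t\ge c|e_t|\quad\text{for all }t.\tag{S.13}$$
For $s=1$ this follows from (S.10).

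For $s\ge2$, let $v$ be a bottom eigenvector of $\Delta$, signed so that $v^{\rm T}e_0\ge0$. Up to sign it is uniform on the sphere, while $e_0$ has a nonzero deterministic limit. Also, $N^{1/2}\Delta$ converges in law to a Gaussian orthogonal ensemble, whose eigenvalues are almost surely distinct. Write $e_t=a_tv+e_t^\perp$. For some constant $K$, with the required probability, $|e_0^\perp|\le Ka_0$ and the top two eigenvalues $r_1>r_2$ of $rI-\omega\Delta$ differ by at least $n^{-1/2}/K$.

If $|e_t^\perp|\le Ka_t$, then (S.12) gives
$$a_{t+1}\ge\{r_1-C(1+K)\eta^2\}a_t,\qquad|e_{t+1}^\perp|\le\{Kr_2+C(1+K)\eta^2\}a_t.$$
Since $\eta^2=o(n^{-1/2})$, it follows that $|e_{t+1}^\perp|\le Ka_{t+1}$. This proves (S.13).

*Step 4: Proof of (a).* Fix a node $j$ and a small $\theta>0$. Consider the $\mathcal F$-measurable point
$$x=\big((1+\theta\Gamma_jv^{\rm T}e_0)1_{\{j\}},\ \nu^{1/2}\theta1_{\{j\}}v^{\rm T}\big),\qquad|x|^2\le1+C\theta<k.$$
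By Lemma 6(b), for any fixed $\delta>0$, at least $p^{1-(1+C\theta)/k}/4$ null coordinates have $|\Xi_\ell-x|\le\delta$, with probability approaching one. For each of them, (S.12) and (S.13) give, uniformly in $t$,
$$f_t:=(g^\ell_{*,j}-g^\ell_{t,j})/\lambda=\theta v^{\rm T}e_t\,[1+O\{\delta/(c\theta)\}+o(1)].$$
Moreover, $|g^\ell_{t,i}|/\lambda\le C\delta+o(1)$ for $i\neq j$, and $v^{\rm T}e_{t+1}/v^{\rm T}e_t=r+o(1)$.

Taking first $\theta$ and then $\delta$ small, Lemma 4 shows that each such coordinate is positive at node $j$ in every round. As $\theta$ and $\epsilon'$ are arbitrarily small and $m$ is fixed, part (a) follows.

*Step 5: Proof of (b) and (c).* The signal coordinates are nonzero by Step 2. For $\ell\notin\mathcal S$, (S.11) and (S.12) give $g_t^\ell\to g_*^\ell$ and $g_t^\ell=g_*^\ell-r^tA_\ell e_0+o(\lambda)$ uniformly. Since $|e_0|\to|\kappa|$, the Cauchy–Schwarz inequality yields
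$$\sum_i\sup_t(g_{t,i}^\ell/\lambda)^2\le|\Xi_\ell|^2/\nu+o(1),\qquad\sup_{t,t'}|g_t^\ell-g_{t'}^\ell|/\lambda\le|\kappa|\nu^{-1/2}|\Xi_\ell|+o(1).$$

If $\kappa^2\le0.4$, then $1/\nu\le5/3$ and $\kappa^2/\nu\le2/3$. For any fixed $a<1$, Lemma 5 then shows that every null coordinate with $|\Xi_\ell|^2<a$ is eventually zero. Lemma 6(a), with $a$ close to one, proves part (b).

If $k<\nu$, Lemma 6(a) shows that $\max_\ell|\Xi_\ell|^2/\nu$ is bounded away from one from above, with probability approaching one. No null load then ever reaches $\lambda$, so all null coordinates remain zero. This proves part (c). $\square$
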